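# Stability Versus Range in Nonlinear Dirac Convolutional Networks: A Sharp Bound on Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous linear Dirac Convolutional Networks (DCNs) with skew-symmetric weights conserve the norm and the Dirichlet energy, but their Euler discretizations do not. We determine how much of this stability a discrete network can keep while moving information along a cycle.

Consider $L$ layers of radius $R$ and of any fixed width, which are either all equivariant or all DCN layers with Lipschitz activations. Suppose that at every depth the network changes distances between inputs by a factor of at most $e^{\delta}$. Suppose also that, at Gaussian inputs on a long cycle, perturbations travel a root-mean-square distance of at least $LR\Lambda(t)$, where $\Lambda(t)^2=\frac{8}{\pi^2}\sum_{k\text{ odd}}t^{2k}/k^2$. For $t$ bounded away from $1$, we prove that the least possible $\delta$ is of order
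$$\min\{Lt^{2R},\,t^R\},$$
with constants independent of radius, depth and width. Linear root-to-leaf DCNs with two channels per rank and layer-dependent weights attain this bound, and they are equally stable on every simplicial complex.

## 1 Introduction

A deep network on a simplicial complex should carry information between distant simplices without amplifying or erasing it. Anonymous (2026) introduced DCNs and studied these demands for linear first-order layers. With skew-symmetric weights, the continuous-time network conserves the norm and the Dirichlet energy (their Proposition 4.1). Its Euler discretization drives almost every signal to the highest frequency (their Proposition 4.2). Nonlinear layers are left to future work.

Several repairs suggest themselves: a higher filter order, more channels, weights that vary with depth, another normalization, or a nonlinearity. The closest lower bound we know, due to Kiani et al. (2024), concerns one linear layer of order one. We bound what all of these repairs can achieve together, using the cycle as the test complex.

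- We construct linear DCNs of order $R$ and depth $L$ with range at least $LR\Lambda(t)$ on long cycles. For $t$ bounded away from $1$, their distortion is $O(\min\{Lt^{2R},t^R\})$ on every complex (Theorem 3.3).
- We prove a matching lower bound for nonlinear equivariant networks and nonlinear DCNs of any fixed width, with range measured at Gaussian inputs (Theorem 4.1). Non-smooth activations such as ReLU are included.
- We deduce the optimal depth for a prescribed range at small distortion, and the same law for graph neural networks on rings (Section 5).

The law has two regimes. Up to depth $t^{-R}$, the optimal distortion grows by order $t^{2R}$ per layer. It then saturates at the square root of that rate.

## 2 Background

**Dirac convolutions.** The root-to-leaf (R2L) Dirac operator $\widetilde{\mathbf D}=\sum_i\widetilde{\mathbf D}_{[i]}$ is symmetric and has spectrum in $[-1,1]$ on every complex (Viganò et al., 2026; Anonymous, 2026). The summand $\widetilde{\mathbf D}_{[i]}$ couples ranks $i-1$ and $i$, and distinct summands have product zero. The $i$-th Dirichlet energy of a signal $X$ is $|\widetilde{\mathbf D}_{[i]}X|^2$. A Dirac convolution of order $R$ is a sum of powers $\widetilde{\mathbf D}_{[i]}^k$ with $k\le R$, each followed by rank-wise channel mixing.

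**Cycles.** We label the simplices of the cycle $\mathcal C_N$ by $\mathbb Z/2N$. Vertices are even, and edges are odd and oriented in the increasing direction. Distance is measured in $\mathbb Z/2N$, which is the Hasse diagram. R2L normalization halves the boundary matrix, so
$$(\widetilde{\mathbf D}X)_\sigma=\tfrac12(-1)^\sigma(X_{\sigma-1}-X_{\sigma+1}).$$
The symmetries of $\mathcal C_N$ act on cochains through the rotation $(SX)_\sigma=X_{\sigma+2}$ and the reflection $(\iota X)_\sigma=(-1)^\sigma X_{-\sigma}$. Both commute with Dirac convolutions. With $d_0$ vertex channels and $d_1$ edge channels, the width is $m=d_0+d_1$ and signals lie in $\mathbb R^n$, where $n=Nm$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random $n\times n$ matrix, $[\![A]\!]=(\mathbb E\|A\|_F^2/n)^{1/2}$. The average over $\theta\in[0,2\pi]$ is $\langle\cdot\rangle$, and $T_k$ is the $k$-th Chebyshev polynomial. Constants $C$ are absolute, and constants $C_\alpha$ depend only on $\alpha$.

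## 3 Stable Dirac Convolutional Networks

We first define the networks and the two quantities to be compared, and then give the construction. Appendix B contains its proof.

### 3.1 Distortion and Range

**Definition 3.1 (Network).** A *network of radius $R$ and depth $L$* on $\mathcal C_N$ is a sequence of maps $f_1,\dots,f_L:\mathbb R^n\to\mathbb R^n$ of one of two types.

- **(a)** Every $f_\ell$ commutes with $S$ and $\iota$, and its output at a simplex depends only on the inputs within distance $R$.
- **(b)** Every $f_\ell$ has the form $X\mapsto U_\ell X+\rho_\ell(V_\ell X+b_\ell)$. Here $U_\ell,V_\ell$ are Dirac convolutions of order at most $R$, the bias $b_\ell$ is constant on each rank, and $\rho_\ell:\mathbb R\to\mathbb R$ is Lipschitz and applied entrywise.

Type (a) covers permutation- and orientation-equivariant message passing and local attention, with any normalization. Type (b) covers DCNs with or without skip connections, including those whose activation is not orientation-equivariant.

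**Definition 3.2 (Distortion and range).** Let $\Phi_\ell=f_\ell\circ\dots\circ f_1$ and $\delta>0$. The network is *$\delta$-stable*, or has distortion at most $\delta$, if
$$e^{-\delta}|X-Y|\le|\Phi_\ell(X)-\Phi_\ell(Y)|\le e^{\delta}|X-Y|\qquad\text{for all }X,Y\text{ and }\ell\le L.\tag{1}$$
For standard Gaussian $X$, its *range* is given by
$$\operatorname{rng}^2=\frac1n\,\mathbb E\sum_{\sigma,\tau}\operatorname{dist}(\sigma,\tau)^2\,\Big\|\frac{\partial\Phi_L(X)_\sigma}{\partial X_\tau}\Big\|_F^2 .\tag{2}$$

For a linear network, (1) is approximate norm conservation. Under (1), the weights multiplying $\operatorname{dist}^2$ in (2) have total mass between $e^{-2\delta}$ and $e^{2\delta}$. The range is therefore, up to a factor $e^{\pm\delta}$, the root-mean-square distance travelled by a small perturbation. Gaussian inputs of any other variance reduce to this case by rescaling.

Locality alone lets a perturbation travel $LR$ steps. We parametrize the fraction of this distance that is achieved by
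$$\Lambda(t)=\Big(\frac8{\pi^2}\sum_{k\ge1\text{ odd}}\frac{t^{2k}}{k^2}\Big)^{1/2}.$$
This is an increasing bijection of $[0,1]$, and $\Lambda(t)/t$ increases from $\sqrt8/\pi$ to $1$.

### 3.2 Filters with Roots on a Half-Ellipse

We regard two real channels as one complex channel and use layers $X\mapsto p(\widetilde{\mathbf D})X$ with
$$p(x)=\prod_{j=1}^R(1-2s_jx+s_j^2),\qquad s_j=te^{\mathrm i\beta_j},\quad\beta_j\in[0,\pi].\tag{3}$$
Reflecting a root in the real axis leaves the gain $|p|$ unchanged and reverses that root's contribution to the phase. We put all roots in one half-plane so that these contributions add.

**Theorem 3.3 (Construction).** *Let $R,L\ge1$ and $0<t<1$, and put*
$$\delta=\frac{8}{1-t^R}\min\{Lt^{2R},t^R\}.$$
*There is a linear DCN in $\widetilde{\mathbf D}$, with $L$ layers of order $R$ and two channels per rank, such that:*

1. *on every simplicial complex it satisfies (1) and keeps each Dirichlet energy within a factor $e^{\pm2\delta}$ at every layer;*
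2. *on $\mathcal C_N$ with $N>2RL$, its range is at least $LR\Lambda(t)$.*

*If $L\le t^{-R}$, all its layers are equal.*

**The two regimes.** For $L\le t^{-R}$ we repeat one filter whose gain is $1+O(t^{2R})$. For larger $L$ we use filters with the larger ripple $O(t^R)$ and rotate their roots from layer to layer. The ripples then cancel to all orders.

## 4 Limits of Stability in Nonlinear Networks

Our main result is that the construction can be improved by at most a constant factor. The proofs for this section are given in Appendix C.

**Theorem 4.1 (Lower bound).** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. Let $R,L\ge1$, $N>2RL$ and $0<t\le\alpha$. If a $\delta$-stable network of radius $R$ and depth $L$ on $\mathcal C_N$, of any width, has range at least $LR\Lambda(t)$, then*
$$\delta\ \ge\ c_\alpha\min\{Lt^{2R},\,t^R\}.$$

For the rest of this section, fix a $\delta$-stable network with $\delta\le\frac12$ and $N>2RL$. Let $J_\ell$ be the Jacobian of $f_\ell$ at $\Phi_{\ell-1}(X)$, where $\Phi_0$ is the identity, and let $A_\ell=\mathbb EJ_\ell$. Fourier symbols are defined in Appendix A.

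### 4.1 Stable Layers Are Nearly Linear on Average

**Proposition 4.2 (Rigidity).** *We have $[\![J_\ell-A_\ell]\!]\le C\delta$. The matrix $A_\ell$ commutes with $S$, and its symbol is $H_\ell(\sin\theta)$. Here $H_\ell$ is a complex matrix polynomial of degree at most $R$, each of whose entries is even or odd.*

The constant does not depend on $n$. This is what makes Theorem 4.1 independent of the width.

### 4.2 Depth Forces Second-Order Cancellation

For real $x$, define the mean gain
$$F(x)=\frac1{Lm}\sum_{\ell=1}^L\|H_\ell(x)\|_F^2 .$$
It is an even polynomial of degree at most $2R$.

**Proposition 4.3 (Flat gain).** *There is an absolute constant $K\ge1$ such that*
$$F-1=\sum_{k=0}^Rc_kT_{2k},\qquad|c_k|\le K\Big(\delta^2+\frac\delta L\Big).$$

A single layer may have a gain error of order $\delta$. Over many layers these errors must cancel at each frequency, because the nonlinear part changes the spectral balance only at order $\delta^2$. The two terms of the bound give the two regimes of Theorem 4.1.

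### 4.3 Flat Gain Limits the Range

**Proposition 4.4 (Speed limit).** *Let $0<u\le\alpha<1$. Let $g$ be a complex vector-valued polynomial of degree at most $R$ such that, on the real line, $|g|^2-1=\sum_{k=0}^Rc_kT_{2k}$ with $|c_k|\le(1-\alpha)u^{2R}$. Then*
$$\Big\langle\Big|\frac{d}{d\theta}g(\cos\theta)\Big|^2\Big\rangle^{1/2}\le\Big(1+\frac{C_\alpha}R\Big)R\Lambda(u).$$

A relative error of order $1/R$ in the speed costs only a constant factor in $u^R$.

## 5 Consequences

**Corollary 5.1 (Optimal depth).** *Fix $R$. Let $r\ge1$, and let $\delta$ be sufficiently small in terms of $R$. The least depth at which a $\delta$-stable network of radius $R$ reaches range $r$, on a cycle with $N>2RL$, is*
$$L\asymp\min\Big\{\big(r^{2R}/\delta\big)^{1/(2R-1)},\ r\,\delta^{-1/R}\Big\},$$
*with constants depending only on $R$.*

**Comparison to Euler layers.** An Euler layer with step $\tau$ and skew-symmetric weights of norm $\theta_{\max}$ has largest gain $(1+\tau^2\theta_{\max}^2)^{1/2}$ at frequency $1$. Stability for small $\delta$ then requires $L\tau^2\theta_{\max}^2=O(\delta)$, while the range is $O(L\tau\theta_{\max})$. So Euler layers need depth at least of order $r^2/\delta$. At the order $R=2$ used by Anonymous (2026), the optimum is $\min\{r^{4/3}\delta^{-1/3},\,r\delta^{-1/2}\}$.

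**Corollary 5.2 (Graphs).** *Theorem 4.1 also holds for permutation-equivariant graph networks of fixed width with $R$-hop layers, on the ring with $2N$ nodes. The filters of Theorem 3.3, applied to the normalized adjacency matrix, attain it.*

**Role of symmetry and normalization.** The reflection cannot be omitted from type (a). For even $R$, repeating the shift $S^{R/2}$ gives an isometry with range $LR$. R2L normalization is what lets filters that are optimal on cycles keep the same distortion bound on all complexes.

## 6 Related Work

**Stable Propagation on Graphs and Complexes.** Near-orthogonal Jacobians are the aim of dynamical isometry (Saxe et al., 2014), and skew-symmetric weights were used for stability on graphs by Gravina et al. (2023). Kiani et al. (2024) build unitary convolutions from the matrix exponential. They also show that a layer $XW_0+AXW_1$ with $d$ channels has orthogonality defect at least $\|W_1\|_F^2/2d$ on some graph. This quantity is the squared range on a ring, so for small range their bound is, up to a constant, the linear case $R=L=1$ of Corollary 5.2. An earlier obstruction to exact unitarity is due to Meyer (1996). Berman et al. (2026) study how truncating the exponential affects the Rayleigh quotient, and Liao et al. (2026) classify spectral concentration in simplicial networks with symmetric weights. Our range is a quadratic variant of the measure of Bamberger et al. (2025).

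**Polynomial Integrators and Filters.** Liu & Brio (2024) construct explicit Runge–Kutta methods whose energy accuracy exceeds their number of stages. Blanes et al. (2014; 2015) numerically optimize splitting methods whose norm error stays bounded in time. These are linear precedents for our two regimes. Our repeated filter is the denominator of a classical Chebyshev filter. Ordering roots to control partial products goes back to Lebedev & Finogenov (1971). Proposition 4.4 rests on Bernstein's comparison theorem (see Rahman & Schmeisser, 2002).

**Geometric Rigidity.** That near-isometries have nearly constant derivative is the theme of John (1961) and Friesecke et al. (2002). We need a Gaussian version that is uniform in the dimension. It follows from the Hermite proof of the Poincaré inequality and the change of variables familiar from transport inequalities (Talagrand, 1996). We claim no novelty for these ingredients.

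## 7 Conclusion

We determined, up to constants, the least distortion needed to cover a given fraction of the receptive field on a cycle, for fractions bounded away from one. Among the networks of Definition 3.1, nonlinearity and width improve on two-channel linear R2L filters by at most a constant factor. Raising the filter order gives an exponential improvement.

**Limitations and future work.** The lower bound concerns cycles, and other complexes may allow faster propagation. The range averages over Gaussian inputs and over channels, so exceptional inputs or channels may travel farther. The width is the same in every layer. For $L>t^{-R}$ our construction uses layer-dependent weights, and we do not claim that shared weights attain the bound there. The case $t\to1$ is not covered.

## A Fourier Analysis on Cycles

**Displacement.** A matrix has radius $r$ if its blocks $A_{\sigma\tau}$ vanish when $\operatorname{dist}(\sigma,\tau)>r$. For $r<N$, define $\partial A$ by $(\partial A)_{\sigma,\sigma+k}=kA_{\sigma,\sigma+k}$ for $|k|\le r$, with all other blocks zero. Then $[\![\partial A]\!]\le r[\![A]\!]$. If the radii of $A$ and $B$ sum to less than $N$, displacements add, and so
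$$\partial(AB)=(\partial A)B+A(\partial B).\tag{4}$$
The range (2) equals $[\![\partial P]\!]$, where $P$ is the Jacobian of $\Phi_L$ at $X$.

**Symbols.** Let $A$ be deterministic, have radius $r<N$, and commute with $S$. Its *symbol* is the $m\times m$ matrix with blocks
$$\widehat A(\theta)_{ab}=\sum_{|k|\le r,\ k\equiv b-a\ (\mathrm{mod}\ 2)}A_{a,a+k}\,e^{\mathrm ik\theta},\qquad a,b\in\{0,1\}.$$
Parseval's identity gives
$$[\![\partial A]\!]^2=\tfrac1m\big\langle\|\widehat A{}'(\theta)\|_F^2\big\rangle.\tag{5}$$

For $\theta=\pi j/N$ with $0\le j<N$, consider the space of signals $X_\sigma=e^{\mathrm i\theta\sigma}w_{\sigma\bmod2}$ with $w\in\mathbb C^m$. These spaces decompose $\mathbb C^n$ orthogonally. On each of them, $A$ acts as $\widehat A(\theta)$ and $S$ acts as $e^{2\mathrm i\theta}$.

Put $Z_k=(S^k+S^{-k})/2$. If $r\le R$, $0\le k\le R$ and $N>2R$, then for real $A$,
$$\tfrac1n\operatorname{tr}(A^\top Z_kA-Z_k)=\Big\langle\cos(2k\theta)\Big(\tfrac1m\|\widehat A(\theta)\|_F^2-1\Big)\Big\rangle.\tag{6}$$
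Indeed, the left side is the average of the integrand over the $N$ values of $\theta$ above. The integrand is a trigonometric polynomial in $2\theta$ of degree at most $2R<N$, so that average equals the integral.

## B Proofs for Section 3

Let $\mu_k=\frac1\pi\int_0^\pi e^{\mathrm ik\beta}d\beta$ for $k\ge1$. This is $2\mathrm i/(\pi k)$ for odd $k$ and $0$ for even $k$. Hence
$$\Lambda(t)^2=2\sum_{k\ge1}t^{2k}|\mu_k|^2.\tag{7}$$

**Lemma B.1.** *Let $0<t<1$. Let $p$ be a product of any number of factors as in (3), and let $\nu_k=\sum_je^{\mathrm ik\beta_j}$. Then*
$$\Big\langle\Big|\frac d{d\theta}\log p(\cos\theta)\Big|^2\Big\rangle=2\sum_{k\ge1}t^{2k}|\nu_k|^2.\tag{8}$$
*Let $a_t$ be the filter (3) with $\beta_j=(2j-1)\pi/(2R)$. Its roots lie in the open lower half-plane, and for real $x$,*
$$|a_t(x)|^2=1+2t^{2R}T_{2R}(x)+t^{4R}.\tag{9}$$
*Its sums $\nu_k$ satisfy*
$$R|\mu_k|\le|\nu_k|\le R|\mu_k|+k.\tag{10}$$

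*Proof.* We have $1-2s\cos\theta+s^2=(1-se^{\mathrm i\theta})(1-se^{-\mathrm i\theta})$. Therefore
$$\log p(\cos\theta)=-2\sum_{k\ge1}\frac{t^k\nu_k}{k}\cos k\theta,$$
and Parseval's identity gives (8).

The roots of $a_t$ are $(s_j+s_j^{-1})/2$, with imaginary parts $\frac12(t-t^{-1})\sin\beta_j<0$. The $s_j$ and their conjugates are all the solutions of $s^{2R}=-t^{2R}$. So $|a_t(\cos\theta)|^2=|1+t^{2R}e^{2\mathrm iR\theta}|^2$. This proves the polynomial identity (9).

For odd $k$, a geometric sum gives $|\nu_k|=1/|\sin(k\pi/2R)|\ge2R/(\pi k)$. For even $k$ the lower bound in (10) is zero. Finally, $\nu_k/R$ is the midpoint rule for $\mu_k$. The integrand is $k$-Lipschitz, so the error is at most $k\pi/(4R)\le k/R$. ∎

**Proof of Theorem 3.3.** For $k\ge1$ we have $\widetilde{\mathbf D}^k=\sum_i\widetilde{\mathbf D}_{[i]}^k$, and a complex coefficient is a real $2\times2$ channel matrix. So $p(\widetilde{\mathbf D})$ is a Dirac convolution of order $\deg p$.

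We find filters $p_1,\dots,p_L$ of the form (3) whose products $Q_\ell=p_1\cdots p_\ell$ satisfy
$$\max_{\ell\le L}\max_{[-1,1]}\big|\log|Q_\ell|\big|\le\frac\delta2,\qquad\Big\langle\Big|\frac d{d\theta}\log Q_L(\cos\theta)\Big|^2\Big\rangle\ge L^2R^2\Lambda(t)^2.\tag{11}$$

**Case 1: $L\le t^{-R}$.** Take $p_\ell=a_t$ for all $\ell$. By (9), $|\log|a_t||\le t^{2R}/(1-t^{2R})$ on $[-1,1]$, which gives the first inequality. The second follows from (7), (8) and (10).

**Case 2: $L>t^{-R}$.** For $|\omega|=1$, put $\omega_\ell=\omega e^{2\pi\mathrm i\sqrt2\,\ell}$. Take the arguments in $(-\pi,\pi]$ of the $R$-th roots of $\omega_\ell$, and let their absolute values be the angles of $p_\ell$. Conjugating $s_j$ does not change the modulus of its factor at real $x$. Hence
$$|p_\ell(\cos\theta)|=|1-t^R\omega_\ell e^{\mathrm iR\theta}|\,|1-t^R\omega_\ell e^{-\mathrm iR\theta}|,$$
and
$$\log|Q_\ell(\cos\theta)|=-2\sum_{k\ge1}\frac{t^{Rk}}k\cos(kR\theta)\operatorname{Re}\sum_{j=1}^\ell\omega_j^k .$$
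If $h$ is the integer nearest to $k\sqrt2$, then
$$|k\sqrt2-h|=\frac{|2k^2-h^2|}{k\sqrt2+h}\ge\frac1{4k}.$$
Thus $|\sum_{j\le\ell}\omega_j^k|\le1/|\sin(\pi k\sqrt2)|\le2k$. It follows that $|\log|Q_\ell||\le4t^R/(1-t^R)=\delta/2$ for every $\omega$.

Now let $\omega$ be uniform on the unit circle. The sum $\nu_k$ over all $LR$ angles has mean $LR\mu_k$, so $\mathbb E|\nu_k|^2\ge L^2R^2|\mu_k|^2$. By (7) and (8), some $\omega$ satisfies the second inequality of (11).

**Stability and range.** Multiply each layer by $e^{\delta/(2L)}$. On $[-1,1]$ we now have $e^{-\delta}\le|Q_\ell|\le e^\delta$ and $|Q_L|\ge1$. The spectral theorem gives (1) on every complex. Since $\widetilde{\mathbf D}_{[i]}$ commutes with $Q_\ell(\widetilde{\mathbf D})$, applying (1) to $\widetilde{\mathbf D}_{[i]}X$ gives the energy bound.

On the cycle, the symbol of $\widetilde{\mathbf D}$ is $\sin\theta$ times a constant Hermitian matrix with eigenvalues $\pm1$. The symbol of $Q_L(\widetilde{\mathbf D})$ therefore has constant orthonormal eigenvectors and eigenvalues $Q_L(\pm\sin\theta)$. Passing to real channels doubles both the squared Frobenius norm and the dimension. By (5), (11) and $|Q_L|\ge1$,
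$$\operatorname{rng}^2=\Big\langle\Big|\frac d{d\theta}Q_L(\cos\theta)\Big|^2\Big\rangle\ge L^2R^2\Lambda(t)^2.\qquad∎$$

## C Proofs for Sections 4 and 5

A bi-Lipschitz map of $\mathbb R^n$ into itself is onto: its image is closed, and it is open by invariance of domain. So each $f_\ell=\Phi_\ell\circ\Phi_{\ell-1}^{-1}$ is bi-Lipschitz. Such maps are differentiable almost everywhere and preserve null sets.

Let $P_\ell$ be the Jacobian of $\Phi_\ell$ at $X$. Almost surely $P_0=I$ and $P_\ell=J_\ell P_{\ell-1}$. The singular values of $P_\ell$ lie in $[e^{-\delta},e^\delta]$, and those of $J_\ell$ lie in $[e^{-2\delta},e^{2\delta}]$.

**Lemma C.1.** *If $\delta\le\frac12$, then $[\![P_\ell-\mathbb EP_\ell]\!]^2\le8\delta^2$.*

*Proof.* Write $P=P_\ell$ and $\Phi=\Phi_\ell-\mathbb E\Phi_\ell(X)$. Let $w_k$ be the squared $L^2$ norm of the degree-$k$ part of the Hermite expansion of $\Phi$. Then
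$$\mathbb E|\Phi(X)|^2=\sum_{k\ge1}w_k,\qquad\mathbb E\|P\|_F^2=\sum_{k\ge1}kw_k,\qquad\|\mathbb EP\|_F^2=w_1.$$
Since $k\le2(k-1)$ for $k\ge2$,
$$\mathbb E\|P-\mathbb EP\|_F^2\le2\big(\mathbb E\|P\|_F^2-\mathbb E|\Phi(X)|^2\big).$$
The substitution $y=\Phi(x)$ in the Gaussian integral gives
$$\mathbb E\exp\big(\tfrac12|X|^2-\tfrac12|\Phi(X)|^2+\log|\det P|\big)=1 .$$
By Jensen's inequality, $\mathbb E|\Phi(X)|^2\ge n+2\,\mathbb E\log|\det P|$.

Write the squared singular values of $P$ as $e^{y_j}$, so that $|y_j|\le2\delta\le1$. Combining the two inequalities,
$$\mathbb E\|P-\mathbb EP\|_F^2\le2\,\mathbb E\sum_{j=1}^n(e^{y_j}-1-y_j)\le2\,\mathbb E\sum_{j=1}^ny_j^2\le8n\delta^2.\qquad∎$$

**Proof of Proposition 4.2.** Let $M_\ell=\mathbb EP_\ell$. From $J_\ell=P_\ell P_{\ell-1}^{-1}$ we get
$$J_\ell-M_\ell M_{\ell-1}^\top=P_\ell(P_{\ell-1}^{-1}-P_{\ell-1}^\top)+P_\ell(P_{\ell-1}-M_{\ell-1})^\top+(P_\ell-M_\ell)M_{\ell-1}^\top .$$
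The first term has operator norm at most $C\delta$. By Lemma C.1, the other two have $[\![\cdot]\!]$-norm at most $C\delta$. The mean is the best constant approximation in mean square, so $[\![J_\ell-A_\ell]\!]\le C\delta$.

The matrix $A_\ell$ has radius $R$. We claim that it commutes with $S$ and $\iota$.

For type (a), let $O$ be either symmetry. The Jacobian of $f_\ell$ at $OY$ is the conjugate by $O$ of its Jacobian at $Y$. The law of $Y=\Phi_{\ell-1}(X)$ is invariant under $O$, so $A_\ell=OA_\ell O^{-1}$.

For type (b), the law of $Y$ has a density and is invariant under $S$. Each entry of $V_\ell Y$ either has a density or comes from a zero row of $V_\ell$. So almost surely $J_\ell=U_\ell+\Sigma V_\ell$, where $\Sigma$ is diagonal with entries $\rho_\ell'(V_\ell Y+b_\ell)$, and we set $\rho_\ell'=0$ where it is undefined. By rotation invariance, the entries of $\mathbb E\Sigma$ depend only on the rank and the channel. Hence $A_\ell=U_\ell+(\mathbb E\Sigma)V_\ell$ commutes with $S$ and $\iota$.

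The two symmetries give $(A_\ell)_{a,a-k}=(-1)^k(A_\ell)_{a,a+k}$. The diagonal blocks of the symbol are therefore combinations of $\cos k\theta$ with even $k\le R$. The off-diagonal blocks are combinations of $\sin k\theta$ with odd $k\le R$. These functions are respectively even and odd polynomials of degree $k$ in $\sin\theta$. ∎

**Proof of Proposition 4.3.** Fix $0\le k\le R$ and let $Z=Z_k$, so that $\|Z\|\le1$. Put
$$E_\ell=P_\ell P_\ell^\top-I,\qquad W_\ell=J_\ell^\top ZJ_\ell-Z .$$
Then $E_0=0$ and $\|E_\ell\|\le C\delta$. Since $Z$ commutes with $A_\ell$,
$$W_\ell=J_\ell^\top\big(Z(J_\ell-A_\ell)-(J_\ell-A_\ell)Z\big)+(J_\ell^\top J_\ell-I)Z .$$
Proposition 4.2 gives $[\![W_\ell]\!]\le C\delta$.

The recursion $I+E_\ell=J_\ell(I+E_{\ell-1})J_\ell^\top$ implies
$$\operatorname{tr}(ZE_\ell)-\operatorname{tr}(ZE_{\ell-1})=\operatorname{tr}W_\ell+\operatorname{tr}(W_\ell E_{\ell-1}).$$
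By Cauchy–Schwarz, $\mathbb E|\operatorname{tr}(W_\ell E_{\ell-1})|\le Cn\delta^2$. We sum over $\ell$ and use $|\operatorname{tr}(ZE_L)|\le Cn\delta$ to obtain
$$\Big|\frac1{Ln}\sum_{\ell=1}^L\mathbb E\operatorname{tr}W_\ell\Big|\le C\Big(\delta^2+\frac\delta L\Big).$$

Because $J_\ell-A_\ell$ has mean zero,
$$\mathbb E\operatorname{tr}W_\ell=\operatorname{tr}(A_\ell^\top ZA_\ell-Z)+\mathbb E\operatorname{tr}\big((J_\ell-A_\ell)^\top Z(J_\ell-A_\ell)\big).$$
The last term is at most $Cn\delta^2$ in absolute value. Now (6) yields
$$\big|\big\langle\cos(2k\theta)\,(F(\sin\theta)-1)\big\rangle\big|\le C\Big(\delta^2+\frac\delta L\Big).$$
Since $T_{2k}(\sin\theta)=(-1)^k\cos2k\theta$, the left side is at least $|c_k|/2$. ∎

The next lemma is Bernstein's comparison theorem. We include its short proof.

**Lemma C.2.** *Let $a$ be a nonconstant polynomial with all roots in the open lower half-plane. If a complex vector-valued polynomial $g$ satisfies $|g|\le|a|$ on $\mathbb R$, then $|g'|\le|a'|$ on $\mathbb R$.*

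*Proof.* By taking inner products with unit vectors, we may assume that $g$ is scalar. The function $g/a$ is bounded and holomorphic on the closed upper half-plane, so $|g|\le|a|$ there by the maximum principle. For $|\zeta|<1$, the polynomial $a-\zeta g$ thus has the same degree as $a$, and all its roots lie in the open lower half-plane. By the Gauss–Lucas theorem, $a'-\zeta g'$ has no real root. If $|g'(x)|>|a'(x)|$ for some real $x$, the choice $\zeta=a'(x)/g'(x)$ contradicts this. ∎

**Proof of Proposition 4.4.** We compare $g$ with the filter $a_u$ of Lemma B.1. For $|x|\ge1$, write $|x|=(s+s^{-1})/2$ with $0<s\le1$. Then $\frac12s^{-2k}\le T_{2k}(x)\le s^{-2k}$.

If $|x|\ge1$ and $s^2\le\alpha$, then by (9),
$$|g(x)|^2\le1+(1-\alpha)u^{2R}\frac{s^{-2R}}{1-s^2}\le1+2u^{2R}T_{2R}(x)\le|a_u(x)|^2 .$$
At every other real $x$ we have $|T_{2k}(x)|\le\alpha^{-R}$ for $k\le R$, so $|g(x)|^2\le1+(R+1)\alpha^R$. Also $|a_u|\ge1-\alpha^{2R}$ on $\mathbb R$, by (9) and $T_{2R}\ge-1$. Therefore $|g|\le\kappa|a_u|$ on $\mathbb R$, where
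$$\kappa=\frac{(1+(R+1)\alpha^R)^{1/2}}{1-\alpha^{2R}}\le1+\frac{C_\alpha}R .$$

Lemma C.2 gives $|g'|\le\kappa|a_u'|$. Since $|a_u|\le1+\alpha^{2R}$ on $[-1,1]$,
$$\Big|\frac d{d\theta}g(\cos\theta)\Big|\le\Big(1+\frac{C_\alpha}R\Big)\Big|\frac d{d\theta}\log a_u(\cos\theta)\Big| .$$
By (7), (8), (10) and Minkowski's inequality, the root mean square of the last factor is at most
$$R\Lambda(u)+\Big(2\sum_{k\ge1}k^2u^{2k}\Big)^{1/2}\le R\Lambda(u)+C_\alpha u .$$
The claim follows because $u\le\frac\pi{\sqrt8}\Lambda(u)$. ∎

**Proof of Theorem 4.1.** We may assume $\delta\le\frac12$, since $t^R\le1$. It suffices to show that
$$t^{2R}\le C_\alpha\Big(\delta^2+\frac\delta L\Big).\tag{12}$$
Indeed, one of the two terms on the right is then at least $t^{2R}/2$, which gives $\delta\ge c_\alpha t^R$ or $\delta\ge c_\alpha Lt^{2R}$.

Define $u>0$ by $(1-\alpha)u^{2R}=K(\delta^2+\delta/L)$. If $u\ge t$, then (12) holds. So assume $u<t\le\alpha$, and note that $\delta\le u^R$.

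Let $g$ list all entries of $H_1,\dots,H_L$, divided by $\sqrt{Lm}$. Then $|g|^2=F$ on $\mathbb R$. By Proposition 4.3, $g$ satisfies the hypothesis of Proposition 4.4. Replacing $\cos\theta$ by $\sin\theta$ does not change the average there. So (5) and Cauchy–Schwarz give
$$\frac1L\sum_{\ell=1}^L[\![\partial A_\ell]\!]\le\Big(1+\frac{C_\alpha}R\Big)R\Lambda(u).$$
For the nonlinear part, Proposition 4.2 gives
$$[\![\partial(J_\ell-A_\ell)]\!]\le CR\delta\le CR\alpha^{R-1}u\le C_\alpha\Lambda(u).$$

By the product rule (4),
$$\partial P_L=\sum_{\ell=1}^LP_LP_\ell^{-1}\,(\partial J_\ell)\,P_{\ell-1}.$$
Since $\delta\le\alpha^R$, we have $e^{3\delta}\le1+C_\alpha/R$. Therefore
$$LR\Lambda(t)\le[\![\partial P_L]\!]\le e^{3\delta}\sum_{\ell=1}^L[\![\partial J_\ell]\!]\le\Big(1+\frac{C_\alpha}R\Big)LR\Lambda(u).$$
The ratio $\Lambda(t)/t$ is increasing, so $t/u\le\Lambda(t)/\Lambda(u)\le1+C_\alpha/R$. Hence $t^{2R}\le e^{2C_\alpha}u^{2R}$, which is (12). ∎

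**Proof of Corollary 5.1.** Let $L_*$ denote the stated minimum, and take $\alpha=\frac12$.

Suppose a $\delta$-stable network of depth $L$ reaches range $r$. If $r\ge LR\Lambda(\frac12)$, Theorem 4.1 gives $\delta\ge c_{1/2}4^{-R}$, which is excluded for small $\delta$. Otherwise $r=LR\Lambda(t)$ for some $t\le\frac12$, and $t\asymp r/L$. Theorem 4.1 then bounds $\delta$ below by a constant multiple of $\min\{r^{2R}L^{1-2R},(r/L)^R\}$. So $L$ is at least a constant multiple of $L_*$.

Conversely, $L_*\ge r\ge1$. Take $L=\lceil BL_*\rceil$ with $B$ large in terms of $R$, and define $t$ by $r=LR\Lambda(t)$. Then $t\le\frac12$, and Theorem 3.3 gives range at least $r$ with distortion at most $\delta$. ∎

**Proof of Corollary 5.2.** Label the ring by $\mathbb Z/2N$. The layers commute with $S$ and with the unsigned reflection $X_\sigma\mapsto X_{-\sigma}$. In the proof of Proposition 4.2 this gives $(A_\ell)_{a,a-k}=(A_\ell)_{a,a+k}$. The symbol is then $H_\ell(\cos\theta)$, where $H_\ell$ again has degree at most $R$ and even or odd entries. The proofs of Proposition 4.3 and Theorem 4.1 apply with $\cos\theta$ in place of $\sin\theta$, using $T_{2k}(\cos\theta)=\cos2k\theta$.

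The normalized adjacency matrix has spectrum in $[-1,1]$. On the ring, its symbol is $\cos\theta$ times a constant Hermitian matrix with eigenvalues $\pm1$. The distortion and range estimates in the proof of Theorem 3.3 therefore apply unchanged. ∎
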